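# Meeting and consensus times on preferential attachment trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the asymptotics of the expected meeting time of two independent, stationary, continuous-time simple random walks on the preferential attachment tree with $n$ vertices and attachment weight "degree $+\,\delta$", for every fixed $\delta>-1$. In probability, it is asymptotic to $\frac{1+\delta}{2+\delta}\,n\log n$ for $\delta>0$, to $\varrho\, n\sqrt{\log n}$ for the Barabási–Albert tree $\delta=0$, and to a random multiple of $n$ for $\delta<0$. The constant $\varrho$ is given by a spectral formula and lies between $\sqrt2/\pi$ and $\sqrt3/\pi$. For $\delta\ge0$, we also prove that the expected consensus time of the voter model, started from distinct opinions, is asymptotically twice the meeting time. The rescaled consensus time then converges in law to the height of Kingman's coalescent.

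## 1. Introduction

Let $G=(V,E)$ be a finite connected graph with $n\ge 2$ vertices. Put $m(x)=\deg x$ and $M=m(V)$, so that $\bar m=m/M$ is the invariant distribution of simple random walk. We keep the letter $\pi$ for the number. Let $X,X'$ be independent simple random walks on $G$, each jumping at rate one. When do they first occupy the same vertex? With $\tau_{\rm meet}=\inf\{t\ge0:X_t=X'_t\}$, we study
$$t_{\rm meet}=\mathbf E_{\bar m\otimes\bar m}[\tau_{\rm meet}],\qquad t_{\max}=\max_{x,y}\mathbf E_{x,y}[\tau_{\rm meet}].\tag{1.1}$$
Time is continuous because our graphs are bipartite, so two synchronous walks might never meet.

Van Belle and Klimovsky [BK24] approach $t_{\rm meet}$ through the singular values of the generator of the pair, killed on the diagonal. Let $\widetilde\sigma$ be the least one, taken in $L^2(\bar m\otimes\bar m)$. The inverse of the killed generator is self-adjoint, has nonnegative entries and has row sums $\mathbf E_{x,y}[\tau_{\rm meet}]$. Hence
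$$t_{\rm meet}\le 1/\widetilde\sigma\le t_{\max}.\tag{1.2}$$
When the killing is small compared with the spectral gap, perturbation theory gives the mean-field value $t_{\rm meet}\approx(\sum_x\bar m(x)^2)^{-1}$. We obtain sharp asymptotics for a basic random graph on which the gap is far too small for this. The answer has a phase transition, with the order $n\sqrt{\log n}$ at the critical point.

**Outline of the article.** Section 1.1 states two bounds valid on every tree, and Section 1.2 gives a heuristic. The main results, Theorems 1.3 and 1.4, are in Section 1.3, and earlier work is reviewed in Section 1.4. Section 2 proves the bounds for general trees. Section 3 analyses the hubs of a preferential attachment tree. Section 4 proves the theorems, and Section 5 contains a discussion. Quoted results are stated in the Appendix.

### 1.1. Meeting time bounds via a backbone

Let $G$ be a tree with root $o$. We write $|v|$ for the depth of $v$, $v^-$ for its parent, and $v\preceq y$ if $v$ lies on the path from $o$ to $y$. Let $T_v=\{y:v\preceq y\}$, $n_v=|T_v|$ and $M_v=m(T_v)$. Thus $M_v=2n_v-1$ for $v\ne o$. The largest expected hitting time of the root is
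$$\Lambda=\max_x\sum_{o\ne v\preceq x}M_v.$$

A *backbone* is a connected set $B\ni o$. The *cluster* $U_v$ of $v\in B$ consists of $v$ and the subtrees of those children of $v$ that are not in $B$. The clusters partition $V$. For $A=U_v$ or $A=T_v$, put
$$h(A)=\sum_{w\in A\setminus\{v\}}\big(M_w/m(A)\big)^2 .$$
Let $p^v_t$ be the return probability to $v$, divided by $m(v)$, for the walk whose jumps out of $U_v$ are suppressed. Let $p_t^{v,\dagger}$ be the same quantity for the walk killed on leaving $U_v$. Define
$$\kappa_v=\Big(\int_0^\infty (p_t^{v,\dagger})^2\,dt\Big)^{-1},\qquad R_v=\int_0^\infty\big((p^v_t)^2-m(U_v)^{-2}\big)\,dt .$$

**Proposition 1.1** (Lower bound). *Let $\psi:B\to[0,1]$ with $\psi(o)=0$. Put $\nabla_v\psi=\psi(v)-\psi(v^-)$, $S=\sum_{v\in B:\,\psi(v)<1}m(U_v)$, and*
$$W=2\sum_{v\in B\setminus\{o\}}M_v(\nabla_v\psi)^2+\sum_{v\in B}(1-\psi(v))^2\kappa_v+6S,\qquad \zeta=\sum_{v\in B\setminus\{o\}}|\nabla_v\psi|\frac{M_v^2}{M^2}+\frac{S^2}{M^2}.$$
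*Then $t_{\rm meet}\ge M^2(1-\zeta)_+^2/W$.*

**Proposition 1.2** (Upper bounds). *We have $t_{\rm meet}\le\sum_y|y|$. Moreover, let $\phi:B\setminus\{o\}\to[0,\infty)$, let $\Phi_\ell(y)=\sum_{v\preceq y,\,|v|\ge\ell}\phi(v)$, and put*
$$E_1=\frac12\sum_ym(y)\sum_{\ell\ge1}\Phi_\ell(y)^2+\sum_v\phi(v)^2M_v^2R_v,$$
$$E_2=\sum_v\phi(v)^2M_v^2\,\frac{h(U_v)+h(T_v)}{m(U_v)},\qquad E_3=\frac{\Lambda}{M}\sum_ym(y)\Phi_1(y)^2 .$$
*Then*
$$\sqrt{t_{\rm meet}}\;\sum_y\bar m(y)\Phi_1(y)\le\sqrt{E_1}+2\sqrt{E_2}+\sqrt{2E_3}.$$

### 1.2. A heuristic computation for the Barabási–Albert tree

This subsection is not used in the proofs. The two propositions suggest that $M^2/t_{\rm meet}$ is the effective conductance of a network on $B$. In this network, the edge above $v$ has conductance $2M_v$, and $v$ leaks to the ground through a conductance $\kappa_v$.

In the Barabási–Albert tree, a vertex $v$ with a large subtree has $D$ children, where $D^2\approx 4n_v$ on average. Of these, the number with subtrees larger than $j$ is of order $D/\sqrt j$. This leads to $p^v_t\approx\varrho/(D\sqrt t)$ for a constant $\varrho$, and so to $\kappa_v\approx4n_v/(\varrho^2\log n)$. If the conductance seen below $v$ is $2M_v\,c$, the series and parallel laws give
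$$c\approx\frac{c}{1+c}+\frac1{\varrho^2\log n},\qquad\text{so}\qquad c\approx\frac1{\varrho\sqrt{\log n}},\qquad t_{\rm meet}\approx\frac{M}{2c}.$$
In this picture, waiting for a meeting at the root takes time of order $n\log n$, and so does waiting for a meeting at a vertex of typical depth. The gain comes from the hubs of the first $\sqrt{\log n}$ generations acting together.

### 1.3. Meeting and consensus times on preferential attachment trees

Fix $\delta>-1$ and put $\alpha=1/(2+\delta)$. The tree $\mathcal T_1$ consists of the root $o=1$. To obtain $\mathcal T_{n+1}$, join the vertex $n+1$ to $v\le n$ with probability proportional to
$$\mathrm{wt}(v)=\#\{\text{children of }v\}+1+\delta .$$
This equals $\deg v+\delta$, except that the root counts one additional half-edge. The case $\delta=0$ is the Barabási–Albert tree [BA99], in the version known as the plane-oriented recursive tree. We write $\mathbb P,\mathbb E$ for the law of the tree. The quantities in (1.1) are computed given the tree.

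The limits
$$\Gamma_\infty(v,w)=\lim_{n\to\infty}\frac{|T_v\cap T_w|}{n},\qquad v,w\in\mathbb N,$$
exist almost surely and define a bounded nonnegative operator on $\ell^2(\mathbb N)$; see Lemma 3.2. For $\delta=0$, take its operator square root and set
$$\gamma=\mathbb E\big[\Gamma_\infty^{1/2}(1,1)\big],\qquad\varrho=\frac{\sqrt2}{\pi\gamma}.\tag{1.3}$$

**Theorem 1.3** (Meeting time). *On $\mathcal T_n$, the following limits hold in probability as $n\to\infty$.*

1. *If $\delta>0$, then $\displaystyle\frac{t_{\rm meet}}{n\log n}\to\frac{1+\delta}{2+\delta}$.*
2. *If $\delta=0$, then $\displaystyle\frac{t_{\rm meet}}{n\sqrt{\log n}}\to\varrho$, and $\sqrt2/\pi\le\varrho\le\sqrt3/\pi$.*
3. *If $-1<\delta<0$, then $t_{\rm meet}/n\to\Xi_\delta$. The random variable $\Xi_\delta$ is almost surely positive and finite, and its law has unbounded support.*

*For $\delta\ge0$, the same limits hold for $t_{\max}$ and $1/\widetilde\sigma$.*

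In the voter model, each vertex copies the opinion of a uniformly chosen neighbour at rate one. Let $\tau_{\rm cons}$ be the consensus time when all initial opinions are distinct. By duality, it has the law of the time needed for coalescing walks, one from each vertex, to merge into one.

**Theorem 1.4** (Consensus time). *Let $\delta\ge0$. Then $\mathbf E[\tau_{\rm cons}]/t_{\rm meet}\to2$ in probability. The law of $\tau_{\rm cons}/t_{\rm meet}$ given $\mathcal T_n$ converges weakly, in probability, to the law of $\sum_{j\ge2}\mathsf Z_j$, where the $\mathsf Z_j$ are independent exponential variables with means $1/\binom j2$. In particular, on the Barabási–Albert tree,*
$$\mathbf E[\tau_{\rm cons}]=(2\varrho+o_{\mathbb P}(1))\,n\sqrt{\log n}.$$

### 1.4. Related literature

The mean-field value $(\sum_x\bar m(x)^2)^{-1}$ was predicted for consensus times by Sood and Redner [SR05], and for meeting times, up to a local factor, by Durrett [Dur10]. It is established in the revised version of [BK24] for chains satisfying a singular gap condition. Fluctuations on Erdős–Rényi graphs are studied in [BK26]. On $\mathcal T_n$, the mean-field value has order $n$, $n/\log n$ and $n^{2-2\alpha}$ in the three cases of Theorem 1.3. It is therefore too small by an unbounded factor in each case.

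Castellano, Loreto, Barrat, Cecconi and Parisi [Cas+05] simulated the voter model on the Barabási–Albert tree. They fitted its time scale by $n^{1.04\pm0.01}$. The local exponent of $n\sqrt{\log n}$ is $1+1/(2\log n)$, which is about $1.04$ at $n=10^5$. We know of no earlier prediction or proof of this order.

Aldous [Ald91] bounded meeting times in terms of hitting times, and Oliveira [Oli12] did the same for consensus times. On $\mathcal T_n$, the bound by the largest hitting time is $O(n\log n)$, while the mixing time gives only a lower bound of order $n$. Fernley and Ortgiese [FO23] treat subcritical scale-free graphs. Koval, Peres and Trapman [KPT26] find the order of meeting and consensus times on the largest Erdős–Rényi component, down to the critical window.

The variational principles that we use are classical [AF02]. Test functions built from a projection onto a core appear in [KPT26]. The mean-field theorem of [Oli13] does not apply here, because $t_{\rm mix}\max_x\bar m(x)$ does not tend to zero. For finitely many walks, we use instead the result of Chen, Choi and Cox [CCC16]. To pass to all $n$ walks, we first apply [Oli12] and then split the remaining particles into groups. This adapts the strategy of [KPT26] and [KMS23].

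## 2. Meeting times on trees: variational and spectral formulas

For $f:V\to\mathbb R$, let $\mathcal E(f)=\sum_{v\ne o}(\nabla_vf)^2$, and let $\mathcal E_A(f)$ be the part of this sum from edges inside $A$. For $F:V\times V\to\mathbb R$, let
$$\mathcal D(F)=\sum_ym(y)\,\mathcal E(F(\cdot,y))+\sum_xm(x)\,\mathcal E(F(x,\cdot)).$$
A set in place of an argument denotes the $m$-weighted average over that set, as in $f(A)$ or $F(A,y)$. The Dirichlet form of the pair of walks is $\mathcal D/M^2$. Theorem A.1 therefore gives
$$M^2/t_{\rm meet}=\min\{\mathcal D(F):\ F=1\text{ on the diagonal},\ F(V,V)=0\}.\tag{2.1}$$
In particular, every nonconstant $F$ that equals $1$ on the diagonal satisfies
$$t_{\rm meet}\ge M^2(1-F(V,V))^2/\mathcal D(F).\tag{2.2}$$

For $A=U_v$ or $A=T_v$, we have $f(A)-f(v)=\sum_{w\in A\setminus\{v\}}M_w\nabla_wf/m(A)$. Hence
$$|f(A)-f(v)|^2\le h(A)\,\mathcal E_A(f),\tag{2.3}$$
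and the constant is optimal. Cauchy–Schwarz along the path from $o$ to $x$, with weights $M_v$, gives the first of the two bounds
$$\sum_xm(x)(f(x)-f(o))^2\le\Lambda\,\mathcal E(f),\qquad h(V)\le\Lambda/M.\tag{2.4}$$
The second follows from $\sum_{v\neq o}M_v^2=\sum_xm(x)\sum_{o\ne v\preceq x}M_v$.

The quantities $1/\kappa_v$ and $R_v$ are the killed and the centred Green function of the pair in $U_v\times U_v$, evaluated at $(v,v)$. So they have the usual variational descriptions:
$$\kappa_v=\min\{\mathcal D(f):f(v,v)=1,\ f=0\text{ off }U_v\times U_v\},\qquad |F(v,v)-F(U_v,U_v)|^2\le R_v\,\mathcal D_v(F).\tag{2.5}$$
Here $\mathcal D_v$ is the part of $\mathcal D$ from edges inside $U_v\times U_v$.

*Proof of Proposition 1.1.* Let $f_v$ be the minimiser in (2.5), so that $0\le f_v\le1$. Put
$$F_0=\sum_{v\in B\setminus\{o\}}\nabla_v\psi\;\mathbb 1_{T_v\times T_v},\qquad F_1=F_0+\sum_{v\in B}(1-\psi(v))f_v .$$
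Let $F_2$ be the indicator of the union of the sets $T_w\times T_w$, taken over $w\notin B$ with $w^-\in B$ and $\psi(w^-)<1$. Then $F=\max(F_1,F_2)$ equals $1$ on the diagonal. It is at most $F_0+\sum_{v:\psi(v)<1}\mathbb 1_{U_v\times U_v}$, so $F(V,V)\le\zeta$.

We have $\mathcal D(F)\le\mathcal D(F_1)+\mathcal D(F_2)$, with $\mathcal D(F_2)\le2S$ and $\mathcal D(F_0)=2\sum_vM_v(\nabla_v\psi)^2$. Distinct $f_v$ never vary along the same edge of $V\times V$. The functions $F_0$ and $f_v$ both vary only when one coordinate crosses the edge $\{v^-,v\}$ while the other lies in $U_v$. The cross terms in $\mathcal D(F_1)$ are therefore at most $4S$. Thus $\mathcal D(F)\le W$, and (2.2) applies. $\square$

*Proof of Proposition 1.2.* Let $F$ be the minimiser in (2.1), which is symmetric, and write $\mathcal D=\mathcal D(F)$.

For the first bound, start from $1=\sum_y\bar m(y)(F(y,y)-F(V,y))$. Apply (2.3) to the tree rerooted at $y$, and then Cauchy–Schwarz in $y$. This gives
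$$1\le\frac{\mathcal D}{2M}\sum_{v\ne o}\bar m(T_v)(1-\bar m(T_v)).$$
Hence $t_{\rm meet}\le\frac12\sum_{v\ne o}M_v\le\sum_{v\neq o}n_v=\sum_y|y|$.

For the second bound, write, for $v\in B\setminus\{o\}$,
$$\begin{aligned}1={}&[F(v,v)-F(U_v,U_v)]+[F(U_v,U_v)-F(U_v,T_v)]+[F(U_v,T_v)-F(v,T_v)]\\&+[F(v,T_v)-F(o,T_v)]+F(o,T_v).\end{aligned}$$
Multiply by $\phi(v)M_v$ and sum over $v$. The left side becomes $\sum_ym(y)\Phi_1(y)$. Call the five sums on the right $\mathrm I,\dots,\mathrm V$.

By (2.5), $\mathrm I\le(\sum_v\phi(v)^2M_v^2R_v)^{1/2}(\sum_v\mathcal D_v(F))^{1/2}$. Telescoping along the backbone gives
$$\mathrm{IV}=\sum_ym(y)\sum_{e\in B\setminus\{o\},\,e\preceq y}\Phi_{|e|}(y)\,\nabla_eF(\cdot,y)\le\Big(\frac12\sum_ym(y)\sum_{\ell\geq 1}\Phi_\ell(y)^2\Big)^{1/2}\mathcal D_B^{1/2}.$$
Here $\mathcal D_B$ is the part of $\mathcal D$ in which the moving coordinate crosses an edge of $B$; the factor $\frac12$ comes from the symmetry of $F$. Since $\mathcal D_B+\sum_v\mathcal D_v(F)\le\mathcal D$, we get $\mathrm I+\mathrm{IV}\le\sqrt{E_1\mathcal D}$.

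By (2.3) and Jensen's inequality, the squares of the second and third brackets are at most
$$\frac{2(h(U_v)+h(T_v))}{m(U_v)}\sum_{x\in U_v}m(x)\mathcal E(F(x,\cdot))\qquad\text{and}\qquad\frac{h(U_v)}{M_v}\sum_ym(y)\mathcal E_{U_v}(F(\cdot,y)),$$
respectively. The clusters are disjoint and $M_v\ge m(U_v)$, so $\mathrm{II}+\mathrm{III}\le2\sqrt{E_2\mathcal D}$.

Finally, $\mathrm V=\sum_ym(y)\Phi_1(y)F(o,y)$. The function $F(V,\cdot)$ has mean zero, and $\mathcal E(F(V,\cdot))\le\mathcal D/(2M)$. By (2.3) and (2.4), both $F(V,\cdot)$ and $F(o,\cdot)-F(V,\cdot)$ have squared $L^2(m)$-norm at most $\Lambda\mathcal D/(2M)$. Hence $\mathrm V\le\sqrt{2E_3\mathcal D}$. Now insert $\mathcal D=M^2/t_{\rm meet}$. $\square$

We next express $\kappa_v$ and $R_v$ spectrally. For $w\ne o$, let $\Gamma^w$ be the nonnegative definite matrix $(m(T_x\cap T_y)/M_w)_{x,y\in T_w}$. Let $\varsigma_w$ be its spectral measure at the unit vector $\mathbf e_w$. This is a probability measure on $[0,\infty)$ with
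$$\int\theta\,d\varsigma_w=1,\qquad\int\theta^2\,d\varsigma_w=1+h(T_w).$$
For $\operatorname{Re}z\ge0$ and $v\in B$, define the *admittances*
$$Y_w(z)=\int\frac{zM_w\theta}{1+zM_w\theta}\,\varsigma_w(d\theta),\qquad Z_v(z)=z\,m(v)+\sum_{w\notin B,\ w^-=v}Y_w(z).$$
Let $b_v$ be the number of neighbours of $v$ in $B$, and let $L_B$ be the graph Laplacian of $B$. Let $p_t(x,y)=\mathbf P_x(X_t=y)/m(y)$.

**Lemma 2.1.** *The Laplace transforms of $p^v$ and $p^{v,\dagger}$ are $1/Z_v$ and $1/(Z_v+b_v)$. That of $(p_t(x,y))_{x,y\in B}$ is $(L_B+\operatorname{diag}(Z_v))^{-1}$. Moreover, the following hold for $\omega,\omega_0>0$.*

*(a) $|Y_w(i\omega)|\le\min(1,\omega M_w)$. The real and imaginary parts of $\omega Y_w(i\omega)$ are nonnegative and nondecreasing in $\omega$. Consequently, $\omega|Z_v(i\omega)|$ is nondecreasing, and $\omega\, m(v)\le|Z_v(i\omega)|\le\omega\, m(U_v)$.*

*(b) If $\omega M_w\ge1$, then $\operatorname{Re}Y_w(i\omega)+\operatorname{Im}Y_w(i\omega)\ge1/(2+h(T_w))$.*

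*(c) We have*
$$\frac1{\kappa_v}=\frac1\pi\int_0^\infty\frac{d\omega}{|Z_v(i\omega)+b_v|^2},\qquad R_v\le\frac{2h(U_v)}{m(U_v)}+\frac{\omega_0h(U_v)^2}\pi+\frac1\pi\int_{\omega_0}^\infty\frac{d\omega}{|Z_v(i\omega)|^2}.$$

*Proof.* Solve the resolvent equation in $T_w$ with value $1$ at $w^-$, and write the solution as $f=1-\sum_{e\in T_w}j_e\mathbb 1_{T_e}$. Summing the equation over $T_e$ gives $j_e=z\sum_{x\in T_e}m(x)f(x)$. That is, $j=zM_w\Gamma^w(\mathbf e_w-j)$. So the current entering $T_w$ is $j_w=Y_w(z)$. Eliminating the subtrees outside $B$ from the resolvent equations gives the three transforms.

Part (a) follows from $ix/(1+ix)=(x^2+ix)/(1+x^2)$ and $\int\theta\,d\varsigma_w=1$. The sum of the real and imaginary parts of this fraction is at least $x/(1+x)$. So the left side in (b) is at least $\int\frac\theta{1+\theta}\,d\varsigma_w$, which is at least $1/\int\theta(1+\theta)\,d\varsigma_w$ by Cauchy–Schwarz.

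The first identity in (c) is Plancherel's formula. For the bound on $R_v$, put $q_t=p_t^v-1/m(U_v)$. This is a nonnegative combination of decaying exponentials. Its integral is the optimal constant $h(U_v)$ in (2.3). Thus $R_v=2h(U_v)/m(U_v)+\int q_t^2\,dt$. The transform of $q$ at $i\omega$ has modulus at most $h(U_v)$. It also has modulus at most $1/|Z_v(i\omega)|$, because all terms $a/(\lambda+i\omega)$ with $a,\lambda\ge0$ lie in the same quadrant. Apply Plancherel's formula again. $\square$

## 3. Hubs of preferential attachment trees

Constants $C$ may depend on $\delta$ and may change from line to line. We write $t_{\rm mix}$ for the total variation mixing time of one walk at level $1/4$.

A subtree of size $j$ has total weight $(2+\delta)(j-\alpha)$. This has three standard consequences.

- *Branching property.* Given their vertex sets, the subtrees of the children of the root are independent preferential attachment trees, after order-preserving relabelling.
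- These vertex sets form a Chinese restaurant partition with parameters $(\alpha,1-\alpha)$; see Theorem A.2.
- From time $N$ on, the weights of the clusters of the backbone $\{1,\dots,N\}$ form a Pólya urn. Their proportions are martingales with a Dirichlet limit. In particular, $n_v/n$ converges almost surely to a positive limit.

**Lemma 3.1.** *Let $\ell\ge0$ and $z,q>0$. On $\mathcal T_n$:*

*(a) $\mathbb E\sum_{|v|=\ell}n_v^2\le2^{-\ell}n^2$. If $\delta=0$, then $2^{-\ell}$ can be replaced by $3^{-\ell}$.*

*(b) $\mathbb E[(n_v/n)^2]\le Cv^{-2}$ and $\mathbb E[m(v)^q]\le C_q(n/v)^{q\alpha}$.*

*(c) $\mathbb E\sum_v\mathrm{wt}(v)z^{|v|}\le C_zn^{\alpha+(1-\alpha)z}$.*

*(d) $\Lambda$ and $t_{\rm mix}$ are $O_{\mathbb P}(n)$, and the height is $O_{\mathbb P}(\log n)$.*

*Proof.* (a) Two given non-root vertices lie below the same child of the root with probability $\vartheta=(1-\alpha)/(2-\alpha)\le1/2$. Hence $\mathbb E\sum_{|v|=1}n_v^2=(n-1)(1+\vartheta(n-2))$. This is at most $n^2/2$, and at most $n^2/3$ when $\vartheta=1/3$. Iterate with the branching property.

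(b) The ratio $(n_v-\alpha)(n_v+1-\alpha)/((n-\alpha)(n+1-\alpha))$ is a martingale for $n\ge v$. For the degree, the expectation of $\Gamma(\mathrm{wt}(v)+q)/\Gamma(\mathrm{wt}(v))$ is multiplied by $1+q\alpha/(n-\alpha)$ in step $n$, as in [Mór05]. Here $\Gamma$ is the gamma function.

(c) In step $n$, the expectation is multiplied by $1+(\alpha+(1-\alpha)z)/(n-\alpha)$.

(d) By (a), $\mathbb E\Lambda\le2\sum_{\ell\ge1}2^{-\ell/2}n$, and depth $\ell$ is reached with probability at most $2^{-\ell}n^2$. The function $Mp_t(o,o)-1$ decreases and has integral $Mh(V)\le\Lambda$. So the walk from $o$ is within $\frac12\sqrt{\Lambda/(2t)}$ of $\bar m$ in total variation at time $t$. From any vertex, the expected time to reach $o$ is at most $\Lambda$. Hence $t_{\rm mix}\le C\Lambda$. $\square$

Let $\Gamma_n(v,w)=\bar m(T_v\cap T_w)$ on $\mathcal T_n$, extended by zero to $\mathbb N\times\mathbb N$.

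**Lemma 3.2.** *$\Gamma_n\to\Gamma_\infty$ in operator norm, in probability. The same holds if the extra half-edge at the root is included in $m$. For $\delta=0$, we have $\sqrt{2/3}\le\gamma\le1$.*

*Proof.* The entries converge almost surely. Write $\Gamma_n=J^*J$, where $J\mathbf e_v=\mathbb 1_{T_v}\in L^2(\bar m)$. Let $\Pi_N$ be the projection onto the coordinates $v>N$. Subtrees at the same depth are disjoint, so
$$\|J\Pi_N\|^2=\|J\Pi_NJ^*\|\le\sum_{\ell\ge0}\max\{\bar m(T_v):v>N,\ |v|=\ell\}.$$
By Lemma 3.1(a,b), the expectation of the right side is at most $C\sum_\ell\min(2^{-\ell/2},(N+1)^{-1/2})$, uniformly in $n$. This is finite for $N=0$ and tends to zero as $N\to\infty$. The convergence follows.

Now let $\delta=0$, and let $\varsigma$ be the expected spectral measure of $\Gamma_\infty$ at $\mathbf e_1$. Then $\gamma=\int\theta^{1/2}d\varsigma$ and $\int\theta\,d\varsigma=1$. By Lemma 3.1(a) and Fatou's lemma, $\int\theta^2d\varsigma\le3/2$. Jensen's inequality gives $\gamma\le1$, and Hölder's inequality gives $1\le\gamma^{2/3}(3/2)^{1/3}$. $\square$

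### 3.1. The Barabási–Albert case

Let $\delta=0$. Define three sequences, equal to zero at negative indices, by
$$\sum_j\mathsf f_jz^j=1-(1-z)^{1/2},\qquad\sum_j\mathsf u_jz^j=(1-z)^{-1/2},\qquad\sum_j\mathsf v_jz^j=(1-z)^{-3/2}.$$
Then $\mathsf f_j\sim j^{-3/2}/(2\sqrt\pi)$, $\mathsf u_j\sim(\pi j)^{-1/2}$ and $\mathsf v_j=(2j+1)\mathsf u_j$.

Insert each new child at a uniform position among its siblings. This makes $\mathcal T_s$ uniform among the $(2s-3)!!=2^ss!\,\mathsf f_s$ increasing plane trees. Consequently, the ordered sizes of the subtrees below the root equal a given composition $(j_1,\dots,j_D)$ of $s-1$ with probability $\mathsf f_{j_1}\cdots\mathsf f_{j_D}/\mathsf u_{s-1}$.

Let $g$ be a bounded complex function of a tree, and put $g_j=\mathbb Eg(\mathcal T_j)$. Marking one or two parts of the composition gives
$$\mathbb E\sum_wg(T_w)=\frac1{\mathsf u_{s-1}}\sum_{j<s}\mathsf f_jg_j,\qquad\mathbb E\sum_{w\ne w'}g(T_w)\overline{g(T_{w'})}=\frac2{\mathsf u_{s-1}}\sum_{j,l}\mathsf f_j\mathsf f_l\,g_j\overline{g_l}\,\mathsf v_{s-1-j-l},\tag{3.1}$$
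where $w,w'$ run over the $D$ children of the root. Taking $g=1$ yields $\mathbb ED^2=4s-3/\mathsf u_{s-1}-1\le4s$. By Theorem A.2, $D^2/(4s)$ converges in law to a standard exponential variable.

Put
$$\beta=\gamma\sqrt{\pi/2},\qquad\bar Y(\omega)=\sum_j\mathsf f_j\,\mathbb E[Y_w(i\omega)\mid n_w=j].$$
Note that $\pi\beta^2=\varrho^{-2}$.

**Lemma 3.3.** *As $\omega\downarrow0$, we have $\bar Y(\omega)\sim\beta\sqrt{i\omega}$. For $0<\omega\le1$, the sum $\mathcal X(\omega)=\sum_w(Y_w(i\omega)-\bar Y(\omega))$ over the children of the root of $\mathcal T_s$ satisfies*
$$\mathbb E|\mathcal X(\omega)|^2\le C\sqrt{s\omega}.$$

*Proof.* By Lemma 3.2, $\mathbb E[\varsigma_w\mid n_w=j]$ converges weakly to $\varsigma$ as $j\to\infty$. View $\bar Y(\omega)/\sqrt\omega$ as a Riemann sum in $x=\omega j$. By Lemma 2.1(a), it is dominated by $Cx^{-3/2}\min(1,x)$. Hence it converges to
$$\int\!\!\int_0^\infty\frac{2ix\theta}{1+2ix\theta}\,\frac{dx}{2\sqrt\pi\,x^{3/2}}\,\varsigma(d\theta)=\sqrt{\frac\pi2}\int\sqrt{i\theta}\,\varsigma(d\theta)=\beta\sqrt i .$$

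For the second claim, apply (3.1) with $g=Y_w(i\omega)-\bar Y(\omega)$. We have $|g|\le2$, $\sum_j\mathsf f_jg_j=0$, and $\sum_j\mathsf f_j\mathbb E|g(\mathcal T_j)|\le C\sqrt\omega$. So the terms with $w=w'$ contribute at most $C\sqrt{s\omega}$.

In the remaining terms we may replace $\mathsf v_{s-1-j-l}$ by $\mathsf v_{s-1-j-l}-\mathsf v_{s-1}$, because $\sum_j\mathsf f_jg_j=0$. The sequence $(\mathsf v_j)_{j\ge-1}$ is increasing and concave. This difference therefore has modulus at most $\mathsf v_{s-1}\min(1,(j+l)/s)$. So these terms contribute at most
$$Cs\sum_j\mathsf f_j|g_j|\sum_l\mathsf f_l\min(1,l/s)\le C\sqrt{s\omega}.\qquad\square$$

We now fix the parameters
$$k=\sqrt{\log n},\qquad c=\frac1{\varrho k},\qquad\ell_0=\lceil k^{5/4}\rceil,\qquad\eta\in\{k^{-3},k^{-5}\}.$$
Let $B(\eta)$ consist of the vertices $v$ with $|v|\le\ell_0$ such that $n_w>\eta\,n_{w^-}$ whenever $o\ne w\preceq v$. Each such $v$ has at most $1/\eta$ children in $B(\eta)$. Also $n_v\ge n\eta^{\ell_0}$, so $\log n_v\sim k^2$ uniformly.

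Let $\mathcal F_\ell$ be generated by the vertex sets of the $T_v$ with $v\in B(\eta)$, $|v|\le\ell$, and by the trees $U_v$ with $v\in B(\eta)$, $|v|<\ell$. Given $\mathcal F_\ell$, the subtrees of the backbone vertices at depth $\ell$ are independent Barabási–Albert trees of the given sizes.

**Lemma 3.4.** *Let $v\in B(\eta)$ with $|v|<\ell_0$, and condition on $\mathcal F_{|v|}$. Put $s=n_v$, and let $D$ be the number of children of $v$. The following hold uniformly in the conditioning.*

*(a) $\mathbb E\,m(U_v)\le C\sqrt\eta\,s$.*

*(b) If $\eta=k^{-5}$, then $\mathbb E\kappa_v\le(4+o(1))c^2s$.*

*(c) If $\eta=k^{-3}$, then $c^2D^2R_v\le1+o_{\mathbb P}(1)$, $s/m(U_v)=O_{\mathbb P}(k^{5/3})$, and $h(U_v)=o_{\mathbb P}(1)$.*

*Proof.* (a) By (3.1), $\mathbb E\,m(U_v)\le\mathbb E(D+1)+C\sqrt s\sum_{j\le\eta s}j\,\mathsf f_j\le C\sqrt\eta\,s$.

For (b) and (c), Lemma 2.1(a) gives
$$|Z_v(i\omega)-D\bar Y(\omega)|\le|\mathcal X(\omega)|+\omega(D+1)+b_v.\tag{3.2}$$

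(b) Let $I=[k^{12}/s,\,1/k]$, so that $\int_Id\omega/\omega\sim k^2$. On $I$ we have $b_v\le k^5+1=o(\sqrt{s\omega})$. By (3.2), Lemma 3.3 and $\mathbb ED^2\le4s$,
$$\mathbb E|Z_v(i\omega)+b_v|^2\le(4+o(1))\beta^2s\omega\qquad\text{uniformly on }I.$$
Lemma 2.1(c) and Cauchy–Schwarz give
$$\kappa_v\le\pi\Big(\int_I\frac{d\omega}\omega\Big)^{-2}\int_I|Z_v(i\omega)+b_v|^2\,\frac{d\omega}{\omega^2}.$$
Take expectations and use $\pi\beta^2/k^2=c^2$.

(c) Let $\omega_0=k^{10/3}/s$. By (3.1), $\mathbb Eb_v\le C\eta^{-1/2}=Ck^{3/2}=o(\sqrt{s\omega_0})$. Fix $\varepsilon>0$, and consider the points $\omega_j=(1+\varepsilon)^j\omega_0\le1/k$, $j\ge0$. By Lemma 3.3,
$$\mathbb E\sum_j\frac{|\mathcal X(\omega_j)|^2}{s\omega_j}\le C_\varepsilon k^{-5/3}\to0 .$$
Both $D/\sqrt s$ and its inverse are tight. So (3.2) gives $|Z_v(i\omega_j)|\ge(1-o_{\mathbb P}(1))\beta D\sqrt{\omega_j}$ simultaneously for all $j$. Since $\omega|Z_v(i\omega)|$ is nondecreasing and $\varepsilon$ is arbitrary,
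$$|Z_v(i\omega)|\ge(1-o_{\mathbb P}(1))\,\beta D\sqrt\omega\qquad\text{uniformly on }[\omega_0,1/k].\tag{3.3}$$

As $m(U_v)\ge|Z_v(i\omega_0)|/\omega_0$, this proves $s/m(U_v)=O_{\mathbb P}(k^{5/3})$. By (3.1) and Lemma 3.1(a),
$$\mathbb E[m(U_v)^2h(U_v)]\le C\sqrt s\sum_{j\le\eta s}j^2\,\mathsf f_j\le Ck^{-9/2}s^2 .$$
Hence $h(U_v)=O_{\mathbb P}(k^{-7/6})$.

We now apply Lemma 2.1(c). The first two terms in the bound on $R_v$ are $O_{\mathbb P}(k/s)$. The integral over $\omega\ge1/k$ is at most $k/D^2$, because $|Z_v(i\omega)|\ge\omega D$. By (3.3), the remaining range contributes at most $(1+o_{\mathbb P}(1))k^2/(\pi\beta^2D^2)=(1+o_{\mathbb P}(1))/(c^2D^2)$. $\square$

### 3.2. The case $\delta<0$

Here $\alpha>1/2$, and the integrals in Lemma 2.1(c) are dominated by frequencies of order $1/n$.

**Lemma 3.5.** *Let $\delta<0$, fix $N$, and take $B=\{1,\dots,N\}$. For every $\varepsilon>0$ there is $C<\infty$ such that, for all large $n$, with probability at least $1-\varepsilon$,*
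$$n\int_{x/n}^\infty\frac{d\omega}{|Z_v(i\omega)|^2}\le C\big(x^{1-2\alpha}+n^{1-2\alpha}\big)\qquad\text{for all }v\le N\text{ and }x\ge C.$$

*Proof.* Fix $v$ and condition on $s=n_v$. The ratio $n/s$ is tight. Represent the partition of $T_v\setminus\{v\}$ by ranked frequencies $P_1\ge P_2\ge\cdots$, as in Theorem A.2, and condition on these too.

Consider the $j$ blocks of largest frequency, where $j$ satisfies $(s-1)P_j\ge1$. Each has size at least $\lfloor(s-1)P_j\rfloor$ with probability at least $1/2$. These events are pairwise negatively correlated, since the sizes are multinomial. Given the sizes, the subtrees are independent, and each has $h(T_w)\le2$ with probability at least $1/2$ by Lemma 3.1(a). Two applications of Chebyshev's inequality show that at least $j/16$ subtrees have both properties, except with probability $20/j$. Sum over the powers of two $j\ge j_0$. The statement then holds for all of them simultaneously, except with probability $40/j_0$. We choose $j_0$ large, and at least $32N$.

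Given $\omega\le1$, take the largest power of two $j$ with $(s-1)P_j\ge2/\omega$. By Theorem A.2, outside an event of small probability, we have $j\ge(n\omega)^\alpha/C$ and $j\ge j_0$ for all $\omega\in[C/n,1]$. At most $N$ children of $v$ belong to $B$. So Lemma 2.1(a,b) gives
$$|Z_v(i\omega)|\ge(n\omega)^\alpha/C\qquad\text{on }[C/n,1].$$
The case $\omega=1$ also shows that $m(v)\ge n^\alpha/C$. Hence $|Z_v(i\omega)|\ge\omega n^\alpha/C$ for $\omega\ge1$. Integrate these bounds. $\square$

## 4. Application to preferential attachment trees

We use one elementary mixing estimate. Let $\tau$ be the hitting time of a set by $j$ independent walks, and let $d(s)\le2^{-\lfloor s/t_{\rm mix}\rfloor}$ be the worst-case total variation distance of one walk at time $s$. The Markov property at time $s$ gives, whenever $j\,d(s)<1$,
$$\max_{\mathbf x}\mathbf E_{\mathbf x}[\tau]\le\frac{s+\mathbf E_{\bar m^{\otimes j}}[\tau]}{1-j\,d(s)}.\tag{4.1}$$
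Once parts 1 and 2 of Theorem 1.3 are proved, Lemma 3.1(d) gives $t_{\rm mix}=o_{\mathbb P}(t_{\rm meet})$ for $\delta\ge0$. The last assertion of that theorem then follows from (4.1) and (1.2).

### 4.1. Proof of Theorem 1.3 for $\delta>0$

Fix $\varepsilon\in(0,1)$. Apply Lemma 3.1(c) with $z=1\pm\varepsilon$, and then Markov's inequality. For some $\varepsilon'>0$, all but $O_{\mathbb P}(n^{1-\varepsilon'})$ vertices have depth between $(1-\varepsilon)(1-\alpha)\log n$ and $(1+\varepsilon)(1-\alpha)\log n$. The height is $O_{\mathbb P}(\log n)$. So the first bound of Proposition 1.2 gives $t_{\rm meet}\le(1-\alpha+o_{\mathbb P}(1))\,n\log n$.

For the lower bound, let $\ell=\lfloor(1-\varepsilon)(1-\alpha)\log n\rfloor$, $B=\{v:|v|\le\ell\}$ and $\psi(v)=|v|/\ell$. For $|v|<\ell$, we have $U_v=\{v\}$ and $\kappa_v=2m(v)^2$. Choose $q\in(2,1/\alpha)$. By Lemma 3.1(b), $\sum_vm(v)^q=O_{\mathbb P}(n)$. Hölder's inequality then gives $\sum_{|v|<\ell}m(v)^2=o_{\mathbb P}(n/\log n)$.

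In Proposition 1.1 we therefore have $W\le(2+o_{\mathbb P}(1))M/\ell$ and $\zeta\le h(V)/\ell+o_{\mathbb P}(1)=o_{\mathbb P}(1)$. Thus $t_{\rm meet}\ge(1-o_{\mathbb P}(1))\,n\ell$. Let $\varepsilon\downarrow0$ and note that $1-\alpha=(1+\delta)/(2+\delta)$. $\square$

### 4.2. Proof of Theorem 1.3 for $\delta=0$

The bounds on $\varrho$ follow from Lemma 3.2. We must show that $2c\,t_{\rm meet}/M\to1$ in probability. By Lemma 3.4(a),
$$\mathbb E\sum_{v\in B(\eta),\,|v|<\ell_0}m(U_v)\le C\ell_0\sqrt\eta\,M.\tag{4.2}$$

*Upper bound.* Take $B=B(k^{-3})$ and fix $K,\varepsilon>0$. For $v\in B$ with $1\le|v|<\ell_0$, let $D_v$ be the number of its children and put $a_v=D_v^2/(4n_v)$. Call $v$ *good* if
$$a_v\le K,\qquad c^2D_v^2R_v\le1+\varepsilon,\qquad m(U_v)\ge k^{-7/4}n_v,\qquad h(U_v)\le1 .$$
Let $\chi_v=a_v$ for good $v$, and $\chi_v=0$ for all other $v$. The variable $\chi_v$ is $\mathcal F_{|v|+1}$-measurable. By Lemma 3.4(c) and the exponential limit of $a_v$,
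$$\mathbb E[\chi_v\mid\mathcal F_{|v|}]=\chi+o(1),\qquad\chi=\int_0^Kxe^{-x}\,dx,$$
uniformly over $v\in B$ with $1\le|v|<\ell_0$. We apply Proposition 1.2 with
$$\phi(v)=c\,e^{-c|v|}\chi_v .$$

Define $\bar\phi$ and $\bar\Phi_\ell$ in the same way, with $\mathbb E[\chi_v\mid\mathcal F_{|v|}]$ in place of $\chi_v$. Then $\bar\Phi_\ell(y)\le(\chi+o(1))e^{-c\ell}$ for all $y$. Also $\bar\Phi_1(y)=\chi+o(1)$ whenever $y$ has an ancestor in $B$ at depth $\ell_0$. By (4.2), the other vertices have total $\bar m$-mass $o_{\mathbb P}(1)$.

Expand $\sum_ym(y)(\Phi_\ell(y)-\bar\Phi_\ell(y))^2$. The cross term of a vertex $v$ and a strict ancestor $v'$ is $2M_v(\phi-\bar\phi)(v')(\phi-\bar\phi)(v)$, which has mean zero given $\mathcal F_{|v|}$. Since $\sum_{|v|=j}M_v\le M$, we get
$$\mathbb E\sum_ym(y)(\Phi_\ell(y)-\bar\Phi_\ell(y))^2\le K^2c^2M\sum_{j\ge\ell}e^{-2cj}\le CK^2c\,Me^{-2c\ell}.\tag{4.3}$$
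The sum of the right side over $\ell$ is $O(M)=o(M/c)$. It follows that
$$\sum_y\bar m(y)\Phi_1(y)=\chi+o_{\mathbb P}(1),\qquad\frac12\sum_ym(y)\sum_{\ell\geq 1}\Phi_\ell(y)^2\le(\chi^2+o_{\mathbb P}(1))\frac M{4c}.\tag{4.4}$$

A good vertex satisfies $M_vR_v\le(1+\varepsilon)/(2c^2a_v)$. The first statement of (4.4) also holds with $2c$ in place of $c$ in the definition of $\phi$. Therefore
$$\sum_v\phi(v)^2M_v^2R_v\le\frac{1+\varepsilon}2\sum_ve^{-2c|v|}\chi_vM_v=(1+\varepsilon)(\chi+o_{\mathbb P}(1))\frac M{4c}.$$

It remains to bound the error terms. By Lemma 3.1(a), $\mathbb E[h(T_v)\mid\mathcal F_{|v|}]\le1$. Hence $\mathbb EE_2\le CK^2c\,k^{7/4}M=o(M/c)$. By (4.3) and Lemma 3.1(d), $E_3=O_{\mathbb P}(M)$. Proposition 1.2 now gives
$$t_{\rm meet}\le\Big(1+\frac{1+\varepsilon}\chi+o_{\mathbb P}(1)\Big)\frac M{4c}.$$
Letting $K\to\infty$ and $\varepsilon\downarrow0$, we obtain
$$t_{\rm meet}\le(1+o_{\mathbb P}(1))\frac M{2c}.\tag{4.5}$$

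*Lower bound.* Take $B=B(k^{-5})$ and
$$\psi(v)=\frac{1-e^{-c|v|}}{1-e^{-c\ell_0}}.$$
Since $c\ell_0\to\infty$, we have $0\le\nabla_v\psi\le(1+o(1))c\,e^{-c|v|}$. Also $1-\psi(v)\le e^{-c|v|}$, and $\psi=1$ at depth $\ell_0$.

The first sum in $W$ is at most $(1+o(1))Mc$. By Lemma 3.4(b), the second has expectation at most
$$(4+o(1))c^2n\sum_{\ell\ge0}e^{-2c\ell}=(1+o(1))Mc .$$
By (4.2), $\mathbb ES=O(k^{-5/4}M)=o(Mc)$. Thus the variable $W'=W/(2Mc)$ satisfies $\mathbb EW'\le1+o(1)$. Furthermore, $\zeta\le Cc\,h(V)+S^2/M^2=o_{\mathbb P}(1)$.

Proposition 1.1 and (4.5) together give $W'\ge1-o_{\mathbb P}(1)$. A nonnegative variable with this lower bound and with mean at most $1+o(1)$ tends to $1$ in probability. So Proposition 1.1 yields $t_{\rm meet}\ge(1-o_{\mathbb P}(1))M/(2c)$. Finally, $M/(2c)\sim\varrho\,n\sqrt{\log n}$. $\square$

### 4.3. Proof of Theorem 1.3 for $\delta<0$

*Step 1: a lower bound.* Suppose that the tree contains a path of $L$ edges such that, after these edges are deleted, the components of both endpoints have $\bar m$-mass at least $r$. Let $g$ increase linearly from $0$ to $1$ along the path and be constant across all other edges. Then $F(x,y)=1-|g(x)-g(y)|$ has $\mathcal D(F)\le2M/L$ and $1-F(V,V)\ge2r^2$. By (2.2),
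$$t_{\rm meet}\ge2r^4LM.\tag{4.6}$$
Applied to the edge $\{1,2\}$, this shows that $n/t_{\rm meet}$ is tight.

For every $L$, there is positive probability that $\mathcal T_{L+1}$ is a path and that the clusters of both its ends have limiting mass above $1/3$. So any limit of $t_{\rm meet}/n$ has unbounded support.

*Step 2: meeting at the first $N$ vertices.* Let $t^N\ge t_{\rm meet}$ be the expected time, from stationarity, until the walks meet at a vertex of $B=\{1,\dots,N\}$. By Theorem A.1,
$$\frac{t^N}M=\min_\mu\sum_{x,y\le N}\mu(x)\mu(y)Q(x,y),\qquad Q(x,y)=M\int_0^\infty\big(p_t(x,y)^2-M^{-2}\big)\,dt,$$
where $\mu$ ranges over probability measures on $B$. We show that each $Q(x,y)$ converges in probability to a finite limit.

Put $\mathbf p=\Gamma_n\mathbf e_1=(\bar m(T_v))_v$, $\Sigma=\Gamma_n-\mathbf p\mathbf p^t$, and $\mathbf g_x=(\mathbb 1\{v\preceq x\})_v-\mathbf p$. A mean-zero function $f$ satisfies
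$$f(x)=\langle\mathbf g_x,\nabla f\rangle,\qquad\sum_xm(x)f(x)^2=M\langle\nabla f,\Sigma\nabla f\rangle,$$
where the root coordinate of $\nabla f$ is zero. Hence the Laplace transform of $p_t(x,y)-1/M$ is
$$\hat q_{xy}(z)=\langle\mathbf g_x,(1+zM\Sigma)^{-1}\mathbf g_y\rangle .$$
By Plancherel's formula,
$$Q(x,y)=2\langle\mathbf g_x,\mathbf g_y\rangle+\frac1\pi\int_0^\infty\big|\langle\mathbf g_x,(1+i\omega\Sigma)^{-1}\mathbf g_y\rangle\big|^2\,d\omega .$$
By Lemma 3.2, the first term converges in probability, and the integrand converges in probability uniformly on compact sets.

For the tail of the integral we use Lemma 2.1. Each $Z_v(i\omega)$ lies in the first quadrant. So the Hermitian part of $e^{-i\pi/4}(L_B+\operatorname{diag}(Z_v(i\omega)))$ is at least $\min_v|Z_v(i\omega)|/\sqrt2$. Also $1/(\omega M)\le1/|Z_v(i\omega)|$. Consequently,
$$|\hat q_{xy}(i\omega)|\le3\max_{v\le N}|Z_v(i\omega)|^{-1}.$$
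By Lemma 3.5, the tail is small in probability, uniformly in large $n$. Thus $t^N/M$ converges in probability to a finite limit. In particular, $t_{\rm meet}/n\le t^1/n$ is tight.

*Step 3: removing the restriction.* Let $H(x,y)$ be the expected time to meet in $\{1,\dots,N\}$ from $(x,y)$, divided by $t^N$. By Theorem A.1, $H(V,V)=1$ and $\mathcal D(H)=M^2/t^N$. By (4.1),
$$0\le H\le A:=2(2t_{\rm mix}+t^1)/t_{\rm meet}.$$
The variable $A$ is tight and does not depend on $N$.

Take the backbone $\{v\le N:|v|\le\ell\}$ and $\psi(v)=|v|/\ell$. With $F_0,F_2$ from the proof of Proposition 1.1, put $\widetilde F=\max(F_0,F_2)$. The function $\min(H,A(1-\widetilde F))$ vanishes on the whole diagonal and is at least $H-A\widetilde F$. If $A\zeta<1$, then (2.2) gives
$$\frac M{t^N}\le\frac M{t_{\rm meet}}\le\frac1{(1-A\zeta)^2}\Big(\frac M{t^N}+\frac{2A^2}\ell+\frac{2A^2S}M\Big),\qquad\zeta\le\frac{h(V)}\ell+\frac{S^2}{M^2}.$$
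The weight proportions of the clusters are martingales from time $N$. So Lemma 3.1(c), applied to $\mathcal T_N$ with $z=1/2$, gives $\mathbb ES/M\le C2^\ell N^{-(1-\alpha)/2}$.

Choosing first $\ell$ and then $N$ large makes $M/t_{\rm meet}-M/t^N$ small in probability, uniformly in large $n$. By Step 2, $M/t_{\rm meet}$ is therefore Cauchy in probability. Its limit is positive and finite by the two tightness statements. $\square$

### 4.4. Proof of Theorem 1.4

Write $t=t_{\rm meet}$. The largest expected hitting time $t_{\rm hit}$ is at most $M$ times the diameter, so $t_{\rm hit}=O_{\mathbb P}(n\log n)$. By Theorem 1.3 and Lemma 3.1, the following hold in probability:
$$\sqrt{t_{\rm mix}/t}\,\log\log n\to0,\qquad\frac{t_{\rm hit}}{t\log n}\to0,\qquad\max_x\bar m(x)\to0.\tag{4.7}$$
By passing to almost surely convergent subsequences, it suffices to treat deterministic trees satisfying (4.7). We realise $\tau_{\rm cons}$ as the full coalescence time in the graphical construction.

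*Step 1: the first meeting among $r$ walks.* Let $\tau_r$ be the first time that two of $r$ independent stationary walks meet, and let $t_{\rm rel}\le Ct_{\rm mix}$ be the relaxation time. We claim that
$$\mathbf E[\tau_r]\le\frac t{\binom r2}+\frac8r\sqrt{t\,t_{\rm rel}}.\tag{4.8}$$
Let $\mu$ be the optimal measure on the diagonal in Theorem A.1 for two walks. Put
$$j_a(s)=\sum_{x,y}\mu(x)\mu(y)(Mp_s(x,y)-1)^a,\qquad J_a=\int_0^\infty j_a(s)\,ds,\qquad a=1,2.$$
Then $t=2J_1+J_2$. We have $0\le j_1(s+t_{\rm rel})\le j_1(s)/e$ and $j_1^2\le j_2$. Hence
$$J_1\le2\int_0^{t_{\rm rel}}j_1(s)\,ds\le2\sqrt{t_{\rm rel}J_2}.$$

For $r$ walks, use the following test measure. Choose a uniform pair of coordinates, place both at a $\mu$-distributed vertex, and let the other coordinates be independent and stationary. Expand in the product eigenbasis. Modes involving one coordinate contribute $r(2/r)^2J_1$. Modes involving two coordinates contribute $J_2/\binom r2$, and all other modes vanish. This proves (4.8).

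*Step 2: reducing the number of particles.* By Theorem A.3 and (4.7), the expected time until at most $\lceil\log n\rceil$ particles remain is $o(t)$.

Suppose that the number of particles lies in $(j,2j]$, with $j\ge16$. Put $r=\min(\lfloor j/8\rfloor,\lceil\sqrt{t/t_{\rm mix}}\,\rceil)$, which is at least $2$ for large $n$. Form $\lfloor j/(8r)\rfloor$ disjoint groups of $8r$ particles, and run a round of length $2t_{\rm mix}+2\mathbf E[\tau_r]$.

Until its first coalescence, a group moves as independent walks. By Theorem A.3, at time $2t_{\rm mix}$ each such walk is, independently with probability $1/4$, an exact sample from $\bar m$. So with probability at least $1/2$ there are $r$ such samples. By Markov's inequality, the group then loses a particle with conditional probability at least $1/2$.

The total loss in a round is at least the sum of the losses within the groups. Its expectation is thus at least $j/(64r)$. By optional stopping, the expected number of rounds until at most $j$ particles remain is at most $128r$. By (4.8), the expected duration of these rounds is at most $C(t/j+\sqrt{t\,t_{\rm mix}})$.

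Sum over $j=q,2q,4q,\dots$ up to $\log n$, and use (4.7). For fixed $q\ge16$, the expected time until at most $q$ particles remain is at most $(C/q+o(1))\,t$.

*Step 3: conclusion.* For fixed $j$, (4.1) and (4.8) show that $j$ particles, from any positions, have a coalescence within expected time $(1+o(1))\,t/\binom j2$. Together with Step 2, and letting $q\to\infty$, this gives
$$\limsup_n\mathbf E[\tau_{\rm cons}]/t\le\sum_{j\ge2}1/\tbinom j2=2 .$$

Let $\tau^{(q)}\le\tau_{\rm cons}$ be the coalescence time of the particles started at $q$ independent $\bar m$-distributed vertices. By Theorem A.4, $\tau^{(q)}/t$ converges in law to $\sum_{j=2}^q\mathsf Z_j$, which has mean $2-2/q$. Fatou's lemma gives $\liminf_n\mathbf E[\tau^{(q)}]/t\ge2-2/q$. Hence
$$\limsup_n\mathbf E\big|\tau_{\rm cons}-\tau^{(q)}\big|/t\le2/q .$$
Letting $q\to\infty$ proves both the convergence of the mean and the convergence in law. $\square$

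## 5. Discussion

The phase transition reflects the behaviour of two walks at a single hub. The admittance of an early vertex grows like $(n\omega)^\alpha$, and Lemma 2.1(c) integrates its inverse square.

- For $\alpha>1/2$, the integral is dominated by low frequencies, and finitely many early vertices determine the meeting time to any prescribed accuracy.
- For $\alpha<1/2$, the hubs are negligible, and the meeting time is asymptotic to the total path length $\sum_y|y|$.
- For $\alpha=1/2$, the integral is logarithmic, and about $\sqrt{\log n}$ generations contribute. Averaging over them removes the randomness of the individual hubs.

For $\delta\ge0$, Theorem 1.3 gives $t_{\rm meet}\sim1/\widetilde\sigma$. So the least singular value still determines the meeting time, as in the rank-one approximation of [BK24], although it is no longer given by first-order perturbation theory.

Several questions are left open. We have no closed form for $\gamma$, and we do not know the law of $\Xi_\delta$. Theorem 1.4 does not cover $\delta<0$, where mixing and meeting take place on the same time scale. Our proofs also use the tree structure throughout, so they say nothing about preferential attachment with two or more edges per new vertex.

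## 6. Literature

[AF02] D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph, 2002.

[Ald91] D. Aldous. Meeting times for independent Markov chains. *Stochastic Process. Appl.* 38 (1991), 185–193.

[BA99] A.-L. Barabási and R. Albert. Emergence of scaling in random networks. *Science* 286 (1999), 509–512.

[BK24] T. M. van Belle and A. Klimovsky. Meeting times of Markov chains via singular value decomposition. arXiv:2406.04958.

[BK26] T. M. van Belle and A. Klimovsky. A central limit theorem for expected meeting times on Erdős–Rényi graphs. arXiv:2612.00436.

[Cas+05] C. Castellano, V. Loreto, A. Barrat, F. Cecconi and D. Parisi. Comparison of voter and Glauber ordering dynamics on networks. *Phys. Rev. E* 71 (2005), 066107.

[CCC16] Y.-T. Chen, J. Choi and J. T. Cox. On the convergence of densities of finite voter models to the Wright–Fisher diffusion. *Ann. Inst. Henri Poincaré Probab. Stat.* 52 (2016), 286–322.

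[Dur10] R. Durrett. Some features of the spread of epidemics and information on a random graph. *Proc. Natl. Acad. Sci. USA* 107 (2010), 4491–4498.

[FO23] J. Fernley and M. Ortgiese. Voter models on subcritical scale-free random graphs. *Random Structures Algorithms* 62 (2023). arXiv:1911.13187.

[KMS23] V. Kanade, F. Mallmann-Trenn and T. Sauerwald. On coalescence time in graphs: When is coalescing as fast as meeting? *ACM Trans. Algorithms* 19 (2023). arXiv:1611.02460.

[KPT26] V. Koval, Y. Peres and P. Trapman. Meeting and coalescence times for random walks in the largest component of the Erdős–Rényi random graph. arXiv:2607.13183.

[Mór05] T. F. Móri. The maximum degree of the Barabási–Albert random tree. *Combin. Probab. Comput.* 14 (2005), 339–348.

[Oli12] R. I. Oliveira. On the coalescence time of reversible random walks. *Trans. Amer. Math. Soc.* 364 (2012), 2109–2128.

[Oli13] R. I. Oliveira. Mean field conditions for coalescing random walks. *Ann. Probab.* 41 (2013), 3420–3461.

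[Pit06] J. Pitman. *Combinatorial Stochastic Processes*. Lecture Notes in Mathematics 1875, Springer, 2006.

[SR05] V. Sood and S. Redner. Voter model on heterogeneous graphs. *Phys. Rev. Lett.* 94 (2005), 178701.

## Appendix A

In Theorems A.1, A.3 and A.4, the chains are finite, irreducible and reversible, run in continuous time, and have invariant distribution $\nu$.

**Theorem A.1** (Dirichlet and Thomson principles; [AF02, Chapter 3]). *Let $\mathsf E$ be the Dirichlet form. Let $f_1=1,f_2,\dots$ be an orthonormal eigenbasis of the negative generator in $L^2(\nu)$, with eigenvalues $\lambda_i$. For the hitting time $\tau_A$ of a nonempty proper subset $A$,*
$$\frac1{\mathbf E_\nu[\tau_A]}=\min\{\mathsf E(F):F=1\text{ on }A,\ \nu(F)=0\},\qquad\mathbf E_\nu[\tau_A]=\min_\mu\sum_{i\ge2}\frac{\mu(f_i)^2}{\lambda_i}.$$
*The first minimum is attained by $F(x)=1-\mathbf E_x[\tau_A]/\mathbf E_\nu[\tau_A]$. The second is taken over probability measures $\mu$ on $A$.*

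**Theorem A.2** ([Pit06, Chapters 2 and 3]). *Let $0<\alpha<1$ and $\theta>0$. In the Chinese restaurant process with parameters $(\alpha,\theta)$, a new element joins a block of size $j$ with weight $j-\alpha$, and opens a new block with weight $\theta+\alpha D$, where $D$ is the current number of blocks. The resulting partition is exchangeable, and two given elements share a block with probability $(1-\alpha)/(1+\theta)$. It can be generated by sampling elements independently from random frequencies $P_1\ge P_2\ge\cdots$ with sum one. Almost surely, $j^{1/\alpha}P_j$ has a positive finite limit. For $\alpha=\theta=1/2$ and $s$ elements, $D^2/(4s)$ converges in law to a standard exponential variable.*

**Theorem A.3** ([Oli12, Theorem 1.2 and Proposition 4.2]). *For coalescing copies of the chain, from any initial positions, the expected time until at most $j$ particles remain is at most $C(t_{\rm hit}/j+t_{\rm mix})$, with $C$ universal. Moreover, $\mathbf P_x(X_{2t_{\rm mix}}=y)\ge\nu(y)/4$ for all $x,y$.*

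**Theorem A.4** ([CCC16, Theorem 2.2(i) and Proposition 2.5]). *Suppose that a sequence of chains satisfies $\sum_x\nu(x)^2\to0$ and $t_{\rm mix}/t_{\rm meet}\to0$. For fixed $q\ge2$, the coalescence time of $q$ particles with independent $\nu$-distributed starting points, divided by $t_{\rm meet}$, converges in law to $\sum_{j=2}^q\mathsf Z_j$.*
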